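# THE SCOPE OF MAXIMUM LIKELIHOOD VIA SIEVES IN THE MULTIPLICATIVE INTENSITY MODEL

Claude

*Autonomous unpublished manuscript*

For the multiplicative intensity model with bounded exposure paths, it is determined which estimators the method of sieves can produce and how good they can be. Sieves are arbitrary subsets of the full index set, and samples without points are set aside. An estimator is a limit of sieve maximum likelihood estimators if and only if it is a cyclically monotone decreasing function of the exposure. Given the law of the exposure and a bound on its mean, the $L^p$-risk function of any estimator on a bounded set of intensities is matched by a sieve estimator, up to an arbitrarily small term and a factor $\kappa_p$. This factor is best possible; it is 1 for squared error and 2 for the $L^1$-norm. A sieve that must serve all exposures is more limited. For Poisson processes with intensity and exposure in a Hölder class, some sieve gives both uniform $L^p$-consistency ($p>1$) and uniform mean error $O(n^{-1/2})$ for the integrated intensity if and only if the Hölder exponent exceeds $1/4$. Martingale estimators give both for every exponent.

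*Key words and phrases.* Counting process, multiplicative intensity model, method of sieves, martingale estimator, cyclic monotonicity, complete class, minimax risk.

**1. Introduction.** Two methods of estimation compete in the multiplicative intensity model of Aalen (1978). The martingale method is explicit and requires almost no assumptions. Maximum likelihood rests on an optimality principle, but the likelihood is unbounded. Karr (1987) met this difficulty with the method of sieves [Grenander (1981), Geman and Hwang (1982)]. For a particular sieve he studied consistency in $L^1$, and the question whether the integrated estimator behaves like the martingale estimator. Our purpose is to compare the methods themselves, by determining what can and cannot be achieved by *any* choice of sieve.

The model is as follows. Under a probability $P$, a simple point process $N$ with finitely many points in $[0,1]$ has predictable stochastic intensity $\lambda$. We call $\lambda$ the *exposure* and assume throughout that each of its paths is bounded. The index set $I$ consists of the nonnegative functions on $[0,1]$ that are left-continuous with right-hand limits. Under $P_\alpha$, $\alpha\in I$, the stochastic intensity is $\alpha\lambda$, and
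$$dP_\alpha/dP=\exp\Big[\int_0^1(1-\alpha_s)\lambda_s\,ds+\int_0^1\log\alpha_s\,dN_s\Big].\tag{1.1}$$
Both $N$ and $\lambda$ are observed. When there are $n$ i.i.d. copies, $(N,\lambda)$ stands for their sum $(N^n,\lambda^n)$. With $\langle f,g\rangle=\int_0^1fg$, the log-likelihood is, up to a term free of $\beta$,
$$L(\beta)=\int_0^1\log\beta\,dN-\langle\beta,\lambda\rangle.\tag{1.2}$$
A *sieve estimator* is a maximizer of $L$, with finite maximum, over a nonrandom set $S\subset I$. The *martingale estimator* is
$$\hat B_t=\int_0^t1(\lambda_s>0)\lambda_s^{-1}\,dN_s.\tag{1.3}$$

There are three main results. The first two concern the event $\{N_1>0\}$. On its complement a sieve estimator merely minimizes $\langle\beta,\lambda\rangle$ over $S$.

(1) The limits in probability of sieve estimators are exactly the estimators that are cyclically monotone decreasing in $\lambda$ (Theorem 3.1). Their dependence on $N$ is unrestricted. They include penalized likelihood estimators and posterior means.

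(2) Suppose that the intensities and mean exposures are uniformly bounded. Then any estimator is matched by a sieve estimator at all $\alpha$ simultaneously, up to an arbitrarily small term and a factor $\kappa_p$ in $L^p$-risk (Theorem 4.2). The factor cannot be lowered (Theorem 4.7). Since $\kappa_2=1$, sieves come arbitrarily close to the exact minimax squared error at every sample size. Since $\kappa_1=2$, the worst-case price of maximizing a likelihood, in the norm used by Karr, is exactly 2.

(3) The sieve in (2) may depend on $P$. Suppose instead that one sieve must serve all deterministic exposures and all intensities in a Hölder class of exponent $r$. Uniform $L^p$-consistency, $p>1$, is then compatible with uniform mean error $O(n^{-1/2})$ for $\int_0^1\alpha$ if and only if $r>1/4$ (Theorem 5.1). For $r\le1/4$, no penalty or posterior mean does better, although a smoothed martingale estimator has both properties.

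Earlier general theory gives rates for sieve estimators under entropy and approximation conditions; see Wong and Shen (1995), Birgé and Massart (1998) and, for counting processes, van de Geer (1995). Adaptive rates in the multiplicative intensity model were obtained by other methods in Reynaud-Bouret (2006) and Baraud and Birgé (2009), and posterior rates in Donnet, Rivoirard, Rousseau and Scricciolo (2017). Result (2) needs no entropy, smoothness or convexity condition, and no lower bound on the exposure.

Concerning (3), Nickl (2007) proved central limit theorems for integrated maximum likelihood estimators of smooth densities, and Bickel and Ritov (2003) studied such plug-in properties in general. Closest in spirit are Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014), who showed that procedures which ignore known sampling weights can fail. Here the exposure is not ignored, since it appears in (1.2). The obstruction lies in the way it appears.

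The sieves constructed for (1) and (2) are very large. Their members have narrow spikes, and they need not lie in the class over which risk is measured. They establish the limits of the method and are not offered for computation. The lower bounds apply to all sieves, practical or not.

Section 2 introduces monotone estimators. The three results are proved in Sections 3, 4 and 5, and Section 6 contains examples.

**2. Monotone estimators.** We identify a nonempty realization of $N$ with the vector $x=(x_1<\dots<x_k)$ of its points and write $|x|=k$. These vectors form a Polish space $\Xi$, the disjoint union over $k\ge1$. The exposure is regarded as a random element of $L^1[0,1]$. An *estimator* is a Borel function $T(N,\lambda)$ with values in $L^p_+[0,1]$, where $1\le p<\infty$. Integrals without limits are over $[0,1]$.

DEFINITION 2.1. An estimator $T$ is *monotone* if there is a Borel set $G$ of pairs $(x,\lambda)$, with $x\in\Xi$ and $\lambda$ bounded, such that $P\{N_1>0,(N,\lambda)\notin G\}=0$ and
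$$\sum_{i=0}^{k-1}\langle T(x,\lambda_i),\lambda_{i+1}-\lambda_i\rangle\ge0\tag{2.2}$$
whenever $(x,\lambda_0),\dots,(x,\lambda_k)\in G$ and $\lambda_k=\lambda_0$.

For $k=2$ this says that $\langle T(x,\lambda)-T(x,\lambda'),\lambda-\lambda'\rangle\le0$. With the points held fixed, greater exposure lowers the estimate.

PROPOSITION 2.3. (a) *Suppose that, almost surely on $\{N_1>0\}$, $T$ maximizes $L(\beta)-\mathrm{pen}(N,\beta)$ over $I$ with finite maximum, where $\mathrm{pen}$ has values in $(-\infty,\infty]$. Then $T$ is monotone. In particular, sieve estimators are monotone.*

(b) *The posterior mean under a prior $\pi$ on $I$ is monotone, provided that it is integrable and the marginal likelihood is finite, almost surely. Where the marginal likelihood vanishes, the posterior mean is defined to be zero.*

(c) *The monotone estimators form a convex set, closed under convergence in $L^1$-norm in probability on $\{N_1>0\}$.*

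PROOF. (a) Let $T_i=T(x,\lambda_i)$ and $h_i=\sum_j\log T_i(x_j)-\mathrm{pen}(x,T_i)$, which is finite. Optimality gives
$$h_{i+1}-\langle T_{i+1},\lambda_{i+1}\rangle\ge h_i-\langle T_i,\lambda_{i+1}\rangle.$$
Summing around the cycle yields (2.2).

(b) Put $f(x,\lambda)=\int_I\prod_j\alpha(x_j)e^{-\langle\alpha,\lambda\rangle}\pi(d\alpha)$. Whether $f$ vanishes depends only on $x$. If it does not, Jensen's inequality for the posterior at $(x,\lambda_i)$ gives
$$\log f(x,\lambda_{i+1})-\log f(x,\lambda_i)\ge-\langle T_i,\lambda_{i+1}-\lambda_i\rangle,$$
and we sum again.

(c) Inequality (2.2) is linear in $T$. Since the $\lambda_i$ are bounded, it passes to the limit along an almost surely convergent subsequence. □

Part (b) is akin to the observation of Gribonval (2011) that posterior means in Gaussian noise are penalized least squares estimators.

We also need the following classical fact. Afriat (1967) and Rochet (1987) used conditions of this kind to decide which choices can be explained by maximization.

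LEMMA 2.4 [Rockafellar (1966)]. *Let $t$ map a nonempty set $\Lambda$ of bounded functions into $L^1$ and satisfy (2.2) on every cycle in $\Lambda$. Then there is $\Phi:\Lambda\to\mathbb R$ such that*
$$\Phi(\lambda)\le\Phi(\mu)+\langle t(\mu),\lambda-\mu\rangle,\qquad\lambda,\mu\in\Lambda.$$

PROOF. Fix $\lambda_*\in\Lambda$, and let $\Phi(\lambda)$ be the infimum of the sums in (2.2) over finite chains from $\lambda_*$ to $\lambda$. Closing a chain shows that $\Phi(\lambda)\ge-\langle t(\lambda),\lambda_*-\lambda\rangle$. Extending a chain by one step gives the inequality. □

**3. Characterization of sieve estimators.** The two terms of (1.2) respond differently to a change of $\beta$ on a very small set. The second hardly changes, while the first can be given any value. A sieve can therefore recognize the points of $N$ and attach an arbitrary price to each candidate. It has no comparable access to $\lambda$.

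THEOREM 3.1. *For an estimator $T$ with values in $L^p_+$, $1\le p<\infty$, the following are equivalent.*

(a) *$T$ is monotone.*

(b) *For each $\varepsilon>0$ there is a finite set $S\subset I$ of strictly positive step functions such that*
$$P\{N_1>0,\ \|\hat\alpha-T\|_p>\varepsilon\text{ for some maximizer }\hat\alpha\text{ of }L\text{ over }S\}<\varepsilon.\tag{3.2}$$

*When these hold, every member of $S$ can be taken within distance $\varepsilon$ of a value of $T$. Moreover, given a uniformly bounded set $S_0\subset I$, one can choose $S$ so that (3.2) holds also for $S\cup S_0$.*

PROOF. That (b) implies (a) follows from Proposition 2.3.

Assume (a). By Lusin's theorem there are a compact set $C\subset G$ and an integer $K\ge1$ such that $P\{N_1>0,(N,\lambda)\notin C\}<\varepsilon$, the restriction of $T$ to $C$ is continuous, and $|x|\le K$ and $0\le\lambda\le K$ on $C$. For such exposures the $L^1$ and $L^2$ topologies coincide.

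A *menu* is a nonempty finite set of pairs $(\beta,c)$, where $\beta\in I$ is a strictly positive step function and $c\in\mathbb R$. The *cost* of a pair at $\lambda$ is $\langle\beta,\lambda\rangle+c$. We say that a menu *serves* $(x,\lambda)\in C$ with tolerance $\gamma>0$ if every pair whose cost exceeds the least cost by at most $\gamma$ satisfies $\|\beta-T(x,\lambda)\|_p<\varepsilon/2$.

*Step 1: a menu for one configuration.* Fix $x$ such that the compact set $C_x=\{\lambda:(x,\lambda)\in C\}$ is nonempty. Put $t=T(x,\cdot)$, and let $\Phi$ be given by Lemma 2.4. With $\eta=\varepsilon/(8K)$, define on $C_x$
$$u(\mu)=t(\mu)+\eta(K-\mu),\qquad\Psi(\lambda)=\Phi(\lambda)+\eta\int(K\lambda-\lambda^2/2),$$
$$\Delta(\mu,\lambda)=\Psi(\mu)+\langle u(\mu),\lambda-\mu\rangle-\Psi(\lambda).$$
Then $u\ge0$ and $\|u-t\|_p\le\varepsilon/8$. Also
$$\tfrac12\eta\|\lambda-\mu\|_2^2\le\Delta(\mu,\lambda)\le K\|u(\mu)-u(\lambda)\|_1.\tag{3.3}$$
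The first inequality follows from Lemma 2.4. The second holds because $\Delta\ge0$ and $\Delta(\mu,\lambda)+\Delta(\lambda,\mu)=\langle u(\mu)-u(\lambda),\lambda-\mu\rangle$.

Choose $\rho>0$ so that, on $C_x$, $\|\lambda-\mu\|_2\le\rho$ implies $\|t(\lambda)-t(\mu)\|_p\le\varepsilon/8$. Put $\gamma=\eta\rho^2/8$. By (3.3) and compactness there are finitely many $\mu_j\in C_x$ such that $\min_j\Delta(\mu_j,\lambda)\le\gamma$ for all $\lambda\in C_x$. Take strictly positive step functions $\beta_j\in I$ and numbers $c_j$ with
$$\|\beta_j-u(\mu_j)\|_p\le\min(\gamma/K,\varepsilon/8),\qquad c_j=\Psi(\mu_j)-\langle u(\mu_j),\mu_j\rangle.$$

The cost of $(\beta_j,c_j)$ at $\lambda\in C_x$ differs by at most $\gamma$ from $\Psi(\lambda)+\Delta(\mu_j,\lambda)$. If it is within $\gamma$ of the least cost, then $\Delta(\mu_j,\lambda)\le4\gamma$. By (3.3), $\|\lambda-\mu_j\|_2\le\rho$, and hence $\|\beta_j-t(\lambda)\|_p\le3\varepsilon/8$. Thus this menu serves every point of $C$ above $x$.

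*Step 2: finitely many menus suffice.* The points of $C$ not served by a given menu with a given tolerance form a compact set. The menu of Step 1 therefore serves all points of $C$ above some open neighborhood of $x$. Cover the projection $C'$ of $C$ on $\Xi$ by finitely many such neighborhoods, and let $\gamma$ now denote the least of their tolerances.

Divide $[0,1]$ into $m$ equal cells, closed on the right. The *pattern* of $x$ is the set of cells that contain its points. For all large $m$, compactness of $C'$ and the Lebesgue number lemma give two facts. Each $x\in C'$ has its points in distinct cells. All $x\in C'$ with the same pattern $A$ lie in one neighborhood of the cover, whose menu we denote by $\mathscr M_A$.

*Step 3: the sieve.* Let $D\ge1$ be an upper bound for $|c|$, $|\log\beta|$ and $K\beta$ over the finitely many pairs in the menus, and for $\log\beta$ over $S_0$. It does not depend on $m$.

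There is $\theta\in(0,1]$, depending only on $K$, such that distinct nonempty sets $A,A_0$ with at most $K$ elements satisfy
$$|A\cap A_0|\,|A|^{-1/2}\le|A_0|^{1/2}-\theta.\tag{3.4}$$
Indeed, the Cauchy–Schwarz inequality is strict for such sets, and only finitely many triples of cardinalities occur. Fix $H$ with $H\theta>(K+3)D+1$.

For each pattern $A$ of a point of $C'$ and each $(\beta,c)\in\mathscr M_A$, define
$$\beta^{A,c}=\begin{cases}\exp\big(H|A|^{-1/2}-c/|A|\big)&\text{on the cells in }A,\\ \beta&\text{elsewhere.}\end{cases}$$
Let $S$ be the set of these functions. The modified set has measure at most $K/m$, and the heights are bounded independently of $m$. We may therefore fix $m$ so large that always
$$\|\beta^{A,c}-\beta\|_p\le\delta:=\min\{\gamma/(2K),\,1/K,\,\varepsilon/2\}.$$
Each member of $S$ is then within $3\varepsilon/4$ of a value of $T$.

Let $(x,\lambda)\in C$, and let $x$ have pattern $A_0$ and $k$ points. If $A=A_0$, then
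$$\big|L(\beta^{A,c})-Hk^{1/2}+\langle\beta,\lambda\rangle+c\big|\le K\delta,\tag{3.5}$$
so that $L(\beta^{A,c})\ge Hk^{1/2}-2D-1$. If $A\ne A_0$, then (3.4) gives
$$L(\beta^{A,c})\le H(k^{1/2}-\theta)+(K+1)D<Hk^{1/2}-2D-1.$$
On $S_0$ we have $L\le KD<Hk^{1/2}-2D-1$ as well.

Every maximizer over $S$, or over $S\cup S_0$, is therefore of the form $\beta^{A_0,c}$. By (3.5), the cost of $(\beta,c)$ is within $2K\delta\le\gamma$ of the least cost in $\mathscr M_{A_0}$. Hence $\|\beta^{A_0,c}-T(x,\lambda)\|_p<\varepsilon/2+\delta\le\varepsilon$. □

Sieves are usually required to increase with the sample size and to have dense union. These requirements impose no further restriction.

THEOREM 3.6. *Consider i.i.d. copies of a pair $(N,\lambda)$ with $E_\alpha\int\lambda<\infty$ for each $\alpha\in I$. For each $n$ let $T_n$ be a monotone estimator based on $(N^n,\lambda^n)$, and let $\varepsilon_n>0$. There are finite sets $I_1\subset I_2\subset\cdots\subset I$, with union dense in $L^p_+$, that have the following property. For every $\alpha\in I$ with $P_\alpha\{N_1>0\}>0$, $P_\alpha$-almost surely, all maximizers $\hat\alpha_n$ over $I_n$ satisfy $\|\hat\alpha_n-T_n\|_p\le\varepsilon_n$ for all large $n$.*

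PROOF. Let $(g_n)$ be a dense sequence of positive step functions, and put $I_0=\emptyset$. Apply Theorem 3.1 with $S_0=I_{n-1}\cup\{g_n\}$ and $\varepsilon=\min\{\varepsilon_n,2^{-n}(en)^{-n^2}\}$, and set $I_n=S\cup S_0$.

Each $\alpha\in I$ is bounded, so $E_\alpha N_1<\infty$. By the strong law, almost surely $0<N^n_1\le n^2$ and $\int\lambda^n\le n^2$ for all large $n$. On this event, once $n\ge\sup\alpha$, the density (1.1) is at most $(en)^{n^2}$. The Borel–Cantelli lemma completes the proof. □

**4. Efficiency of the method of sieves.** Define
$$R_p(\alpha,T)=E_\alpha\big[\|T-\alpha\|_p^p\,1(N_1>0)\big],\qquad\kappa_p=\sup_\xi\frac{E|\xi-E\xi|^p}{E|\xi|^p},\tag{4.1}$$
where the supremum is over nonzero real random variables with finitely many values. One has $\kappa_1=2$, $\kappa_2=1$ and $1<\kappa_p\le2^p$ for $p\ne2$. The number $\kappa_p^{1/p}$ is the norm of the centering operator on $L^p$, computed by Franchetti (1990).

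THEOREM 4.2. *Let $\mathscr A\subset I$ satisfy*
$$\alpha\le b\ \text{ for all }\alpha\in\mathscr A,\qquad M:=\sup_{\alpha\in\mathscr A}E_\alpha\int\lambda<\infty,\tag{4.3}$$
*where $b<\infty$. For every estimator $T$ and every $\varepsilon>0$ there is a finite set $S\subset I$ such that each sieve estimator $\hat\alpha$ over $S$ satisfies*
$$R_p(\alpha,\hat\alpha)\le\kappa_pR_p(\alpha,T)+\varepsilon\quad\text{for all }\alpha\in\mathscr A.\tag{4.4}$$
*With empty samples included, the same estimators satisfy*
$$E_\alpha\|\hat\alpha-\alpha\|_p^p\le\kappa_pE_\alpha\|T-\alpha\|_p^p+b^pP_\alpha\{N_1=0\}+\varepsilon.\tag{4.5}$$
*If $\lambda$ is almost surely a Borel function of $N$, then $\kappa_p$ may be replaced by 1.*

For $n$ i.i.d. copies, the probability in (4.5) is the $n$th power of that for one copy.

PROOF. We first find a monotone estimator satisfying (4.4) with $\varepsilon=0$, by the separation and compactness argument used for complete class theorems [cf. Le Cam (1955)].

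Let $Q$ be the $P$-law of $(N,\lambda)$ restricted to $\{N_1>0\}$. Let $\mathscr C$ be the set of monotone estimators with values between 0 and $b$, viewed in $L^2(Q\otimes ds)$. By Proposition 2.3(c) it is bounded, convex and closed, hence weakly compact. Each $R_p(\alpha,\cdot)$ is convex on $\mathscr C$, and is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous.

Let $F\subset\mathscr A$ be finite and let $\pi$ be a prior on $F$. Its posterior mean $T_\pi$ belongs to $\mathscr C$. For fixed data and fixed $s$, apply the definition of $\kappa_p$ to $\xi=\alpha_s-T_s$ under the posterior. Integration over $s$ and the data gives
$$\sum_{\alpha\in F}\pi(\alpha)R_p(\alpha,T_\pi)\le\kappa_p\sum_{\alpha\in F}\pi(\alpha)R_p(\alpha,T).$$
We may assume that the risks of $T$ are finite, since truncation at $b$ does not increase them.

Consider the vectors in $\mathbb R^F$ that dominate $R_p(\cdot,U)$ coordinatewise for some $U\in\mathscr C$. They form a closed convex set that is stable under increases of coordinates. If $\kappa_pR_p(\cdot,T)$ lay outside it, a strictly separating functional would have nonnegative coefficients. After normalization it would be a prior violating the last display.

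Thus the weakly closed sets $\{U\in\mathscr C:R_p(\alpha,U)\le\kappa_pR_p(\alpha,T)\}$, $\alpha\in\mathscr A$, have the finite intersection property. Let $T^*$ belong to all of them. If $\lambda$ is a function of $N$, every estimator is monotone, and we take $T^*=\min(T,b)$ instead.

Now apply Theorem 3.1 to $T^*$ with tolerance $\varepsilon'<1$, and let $E$ be the event in (3.2). Every member of $S$ is within $b+\varepsilon'$ of every $\alpha\in\mathscr A$. Hence
$$R_p(\alpha,\hat\alpha)\le R_p(\alpha,T^*)+p(b+1)^{p-1}\varepsilon'+(b+1)^pP_\alpha(E).$$
Separate the event on which $\int\lambda\le K$ and $N_1\le K$ from its complement. By (1.1) and Markov's inequality,
$$P_\alpha(E)\le\{e\max(b,1)\}^K\varepsilon'+(1+b)M/K.$$
Taking $K$ large and then $\varepsilon'$ small gives (4.4). The loss on $\{N_1=0\}$ is at most $(b+\varepsilon')^p$, which gives (4.5). □

COROLLARY 4.6. *Under (4.3), the infimum of $\sup_{\mathscr A}R_2$ over estimators from finite sieves equals its infimum over all estimators. If $\mathscr A$ contains a strictly positive function, then every estimator admissible for $R_2$ on $\mathscr A$ is a limit of sieve estimators in the sense of (3.2).*

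PROOF. The first assertion is immediate. An admissible $T$ has the same risk function as the monotone estimator $T^*$ above. For strictly positive $\alpha$, the laws $P_\alpha$ and $P$ are equivalent. By strict convexity, $(T+T^*)/2$ would then improve on $T$ unless $T=T^*$ almost surely on $\{N_1>0\}$. □

For $p\ne2$ the factor $\kappa_p$ is really incurred, and the better estimator can be a function of the martingale estimator.

THEOREM 4.7. *Let $p\ne2$ and $1<\kappa<\kappa_p$. There are a single process whose exposure is constant in time and takes finitely many values, a finite set $\mathscr A$ of step functions with values in $[1/2,3/2]$, and an estimator $T$ depending only on $\hat B_1$, such that*
$$\inf_{U\ \mathrm{monotone}}\ \max_{\alpha\in\mathscr A}R_p(\alpha,U)>\kappa\max_{\alpha\in\mathscr A}E_\alpha\|T-\alpha\|_p^p.$$

PROOF. Choose $\xi$, with finitely many values and rational probabilities, such that $E|\xi-E\xi|^p>\kappa E|\xi|^p$. Then $E\xi\ne0$, and we may assume that $E\xi<0$. Put $g=\xi+u$, where $u>0$ is slightly less than $-E\xi$, and let $\psi(v)=E|g-v|^p$. After scaling, we have
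$$|g|\le\tfrac12,\qquad0<u\le\tfrac12,\qquad Eg=-d<0,\qquad\psi(0)>\kappa\psi(u).$$
Since $\psi$ is convex and $\psi(u)<\psi(0)$, we have $\psi(v)\ge\psi(0)$ for $v\le0$.

Let $m$ be a multiple of the denominators of the probabilities. The set $\mathscr A$ consists of the functions $1+\sigma g^*$, where $\sigma=\pm1$ and $g^*$ is constant on each of $m$ equal cells and has the law of $g$ under Lebesgue measure. Thus $\int\alpha=1-\sigma d$. The exposure is drawn at time zero, uniformly from the constants
$$\ell_j=\ell\Big(\frac{1+d}{1-d}\Big)^j,\qquad j=0,\dots,h.$$
Given the exposure, $N$ is Poisson.

Let $T=1+u$ if $\hat B_1=N_1/\lambda<1$, and $T=1-u$ otherwise. By Chebyshev's inequality, $T=1+\sigma u$ except with probability at most $2/(\ell d^2)$. The loss never exceeds 1, so
$$\max_{\mathscr A}E_\alpha\|T-\alpha\|_p^p\le\psi(u)+2/(\ell d^2).\tag{4.8}$$

For the lower bound, draw $\sigma$ and $g^*$ independently and uniformly. The cases $(\sigma,\lambda)=(1,\ell_j)$ and $(-1,\ell_{j-1})$ have the same expected number of points, $\nu_j=\ell_j(1-d)$. In either case the law of $N$ given $\alpha$ has density $W=\prod_i\{\alpha(x_i)/\int\alpha\}$ with respect to the homogeneous Poisson law $\Pi_j$ of rate $\nu_j$.

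Fix $\eta\in(0,1)$ and an integer $K$. Let $\Gamma$ be the set of configurations having between 1 and $K$ points, all in distinct cells. We claim that for large $m$, for all $x\in\Gamma$, both signs $\sigma$, and all $f\in L^p$,
$$E^*\big[W\|f-\alpha\|_p^p\big]\ge(1-\eta)^2\,\psi\Big(\sigma\int(f-1)\Big)-\eta,\tag{4.9}$$
where $E^*$ averages over $g^*$.

To see this, write $v=\sigma(f-1)$, so that $|f-\alpha|=|v-g^*|$. The values of $g^*$ on at most $K+1$ distinct cells are a sample without replacement. For large $m$ their law is at least $1-\eta$ times the product law. Under the product law $W$ has mean 1. Hence $E^*W\ge1-\eta$, and for $s$ in an unoccupied cell,
$$E^*\big[W|v_s-g^*_s|^p\big]\ge(1-\eta)\psi(v_s).$$
For the occupied cells, note that there is $C_\eta<\infty$ with $|v-w|^p\ge(1-\eta)\psi(v)-C_\eta$ for all real $v$ and all $|w|\le1/2$. Also $W\le3^K$. The left side of (4.9) is therefore at least
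$$(1-\eta)^2\int\psi(v_s)\,ds-3^KC_\eta K/m.$$
Jensen's inequality gives the claim.

Now let $U$ be monotone. For $\Pi_j$-almost every nonempty $x$, (2.2) gives $\int U(x,\ell_j)\le\int U(x,\ell_{j-1})$. The numbers $v^+=\int U(x,\ell_j)-1$ and $v^-=1-\int U(x,\ell_{j-1})$ thus have nonpositive sum, and
$$\psi(v^+)+\psi(v^-)\ge2\psi\big((v^++v^-)/2\big)\ge2\psi(0).$$
There are $2(h+1)$ equally likely values of $(\sigma,\lambda)$, of which $2h$ have been paired. For small $\eta$, averaging (4.9) gives
$$\max_{\mathscr A}R_p(\alpha,U)\ge\frac h{h+1}\,\min_{1\le j\le h}\Pi_j(\Gamma)\,\big[(1-\eta)^2\psi(0)-\eta\big].$$
Take $\eta$ small and $h,\ell$ large, then $K$ large, and finally $m$ large. This bound approaches $\psi(0)$, while (4.8) approaches $\psi(u)$. □

**5. Integrated estimators.** In practice a sieve is chosen without reference to the exposure, as Karr's is. We now ask whether such a sieve can estimate $\alpha$ consistently while its integral does as well as $\hat B$. An obstruction appears already for deterministic exposures.

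For $0<r\le1$ let
$$\mathscr H_r=\{f:\tfrac12\le f\le2,\ |f(s)-f(t)|\le|s-t|^r\}.$$
Each of $n$ independent copies has the same observed exposure $y\in\mathscr H_r$. Their sum $N$ is Poisson with intensity $n\alpha y$. A *rule* $T_n(N,y)$ specifies an estimator for every $y$. It is *monotone* if, for each finite cycle in $\mathscr H_r$, (2.2) holds for almost every nonempty $x$. The proof of Proposition 2.3 shows that this includes sieve estimators, penalized estimators and posterior means, provided that the sieve, penalty or prior does not depend on $y$. It may depend on $n$ and $r$.

Fix $1<p<\infty$ and put
$$e_n=\sup_{\alpha,y\in\mathscr H_r}\big(E\|T_n-\alpha\|_p^p\big)^{1/p},\qquad d_n=\sup_{\alpha,y\in\mathscr H_r}E\Big|\int T_n-\int\alpha\Big|.$$

THEOREM 5.1. (a) *For any sequence of monotone rules, $e_n\to0$ implies $n^{2r}d_n\to\infty$.*

(b) *The histogram sieve with $m$ equal cells, $n/\log n\le m=o(n)$, has $e_n\to0$ and, uniformly in $\alpha,y\in\mathscr H_r$,*
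$$E\sup_t\Big|\int_0^t\hat\alpha-\hat B_t\Big|=O(m^{-2r})+o(n^{-1/2}).$$

(c) *For every $r$, the rule obtained by spreading the increments of $\hat B$ uniformly over each of $\lceil n^{1/2}\rceil$ equal cells has $e_n\to0$ and $d_n\le2n^{-1/2}$.*

*Consequently, sieves not depending on $y$ with $e_n\to0$ and $d_n=O(n^{-1/2})$ exist if and only if $r>1/4$.*

PROOF. (a) Redefine $T_n=1$ on the empty configuration. This increases $d_n$ and $e_n^p$ by at most $e^{-n/4}$, so we may assume that (2.2) holds there too. We shall construct a random cycle of exposures such that, for each of them, the same $N$ has a law allowed by the model.

Fix $K\ge1$ and let $n\ge2K$. Put $m=\lfloor n/K\rfloor$ and $\delta=m^{-r}/20$. Let $J_1,\dots,J_m$ be the equal cells, and define
$$\varphi_j(s)=\delta\sin(2\pi ms)1(s\in J_j),\qquad v_\tau=\sum_j\tau_j\varphi_j,\quad\tau\in\{-1,1\}^m.$$
Then $\int v_\tau=0$, $\int v_\tau^2=\delta^2/2$, and $v_\tau$ has Hölder constant at most $\pi/10$. For $z\in[1,3/2]$ set
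$$y_{z,\tau}=z+v_\tau,\qquad\alpha^\pm_{z,\tau}=\frac{1\pm v_\tau}{z+v_\tau}.$$
The maps $v\mapsto(1\pm v)/(z+v)$ have Lipschitz constant at most 3 on $[-\delta,\delta]$. It follows that all these functions belong to $\mathscr H_r$ and that $|\alpha^\pm_{z,\tau}-1/z|\le3\delta$. The integrals $A^\pm(z)=\int\alpha^\pm_{z,\tau}$ do not depend on $\tau$, and
$$A^+(z)-A^-(z)=2\int\frac{v_\tau}{z+v_\tau}=-\frac2z\int\frac{v_\tau^2}{z+v_\tau}\le-\frac25\delta^2.\tag{5.2}$$

Draw $\sigma$ uniformly from $\{-1,1\}^m$, and let $N$ be Poisson with intensity $n(1+v_\sigma)$. Given $N$, the $\sigma_j$ are independent, with means
$$\rho_j=\tanh\Big(\frac12\int\log\frac{1+\varphi_j}{1-\varphi_j}\,dN\Big),\qquad|\rho_j|\le2\delta N(J_j).$$
Let $V_j$ be independent uniform variables on $[-1,1]$, independent of $N$, and put
$$\tau_j=\operatorname{sign}(\rho_j-V_j),\qquad\tau_j'=\operatorname{sign}(-\rho_j-V_j).$$
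Then $(N,\tau)$ has the law of $(N,\sigma)$, and $(N,\tau')$ has the law of $(N,-\sigma)$. Thus, for every $z$, the law of $N$ given $\tau$ is that of the model with parameter $\alpha^+_{z,\tau}$ and exposure $y_{z,\tau}$. Its law given $\tau'$ is that with parameter $\alpha^-_{z,\tau'}$ and exposure $y_{z,\tau'}$.

The two sign vectors rarely differ. Given either $(N,\tau)$ or $(N,\tau')$, the probability that $\tau_j\ne\tau_j'$ is at most $2|\rho_j|$. Hence
$$\big|E[v_{\tau'}-v_\tau\mid N,\tau]\big|\le8\delta^2N(J_j)\quad\text{on }J_j,\tag{5.3}$$
and the same holds with $\tau$ and $\tau'$ interchanged.

For an integer $k$ let $z_i=1+i/(2k)$. Apply (2.2) to the cycle
$$y_{z_0,\tau},\dots,y_{z_k,\tau},\ y_{z_k,\tau'},\dots,y_{z_0,\tau'},\ y_{z_0,\tau}.$$
Only finitely many such cycles occur, so almost surely
$$0\le\frac1{2k}\sum_{i=0}^{k-1}\int\big[T_n(N,y_{z_i,\tau})-T_n(N,y_{z_{i+1},\tau'})\big]+D+D',\tag{5.4}$$
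where
$$D=\langle T_n(N,y_{3/2,\tau}),v_{\tau'}-v_\tau\rangle,\qquad D'=\langle T_n(N,y_{1,\tau'}),v_\tau-v_{\tau'}\rangle.$$

Since $v_\tau$ and $v_{\tau'}$ have integral zero, we may subtract the constant $1/z$ from $T_n$ in $D$ and $D'$, with $z=3/2$ and $z=1$ respectively. Each $N(J_j)$ is Poisson with mean $n/m\le2K$. Let $C_K$ be the $L^{p/(p-1)}$-norm of a Poisson variable with mean $2K$. Conditioning as in (5.3) and applying Hölder's inequality gives
$$|ED|+|ED'|\le16C_K\delta^2(e_n+3\delta).$$

By (5.2) and the definition of $d_n$, the expectation of the first term on the right of (5.4) has upper limit at most $d_n-\delta^2/5$ as $k\to\infty$. Therefore
$$d_n\ge\delta^2\big[\tfrac15-16C_K(e_n+3\delta)\big].$$
If $e_n\to0$, this yields $\liminf n^{2r}d_n\ge K^{2r}/2000$. As $K$ is arbitrary, (a) follows.

(b) Let a bar denote averaging over cells. On $J_j$ the estimator is $\hat\alpha=N(J_j)/(n\int_{J_j}y)$. Its bias is at most $m^{-r}$, and its centered $L^p$-norm is $O((m/n)^{1/2})$. Hence $e_n\to0$.

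At an endpoint $t$ of a cell,
$$\int_0^t\hat\alpha-\hat B_t=\frac1n\int_0^t\Big(\frac1{\bar y}-\frac1y\Big)(dN-n\alpha y\,ds)+\int_0^t\frac{(\alpha-\bar\alpha)(y-\bar y)}{\bar y}\,ds.$$
By Doob's inequality, the first term has expected supremum $O(m^{-r}n^{-1/2})$. The second is $O(m^{-2r})$. Within a cell, each of the two increasing processes changes by at most $2N(J_j)/n$, and
$$n^{-1}E\max_jN(J_j)\le n^{-1}\Big(\sum_jE[N(J_j)^4]\Big)^{1/4}=O(m^{-3/4})=o(n^{-1/2}).$$

(c) The same bias and moment bounds, with $m=\lceil n^{1/2}\rceil$, give $e_n\to0$. The integral of the estimator is $\hat B_1$, which has mean $\int\alpha$ and variance $n^{-1}\int\alpha/y\le4/n$.

The final assertion follows from (a) when $r\le1/4$, and from (b) together with this variance bound when $r>1/4$. □

Since $n/m$ may increase arbitrarily slowly in (b), the rate in (a) is sharp for $r\le1/4$. The theorem concerns maximal risks. It does not assert failure of convergence in distribution at a fixed pair $(\alpha,y)$, and it does not cover $p=1$ unless the estimators are uniformly bounded.

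The exponent $1/4$, and perturbations with correlated random signs, also occur in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). There the weight function is unknown, and the lower bound applies to all estimators. Here the exposure is observed and the rate $n^{-1/2}$ is always attainable, so the loss is due to the method alone.

**6. Examples.** We illustrate the results with the two standard special cases.

*Poisson processes.* If $\lambda\equiv n$, condition (2.2) is vacuous. Every estimator, whether based on kernels, wavelets or model selection, is then a limit of sieve estimators on $\{N_1>0\}$. Let $\mathscr A$ be any class with $\alpha\le b$ and $\int\alpha\ge a>0$. For every $1\le p<\infty$, (4.5) shows that the infimum of the maximal $L^p$-risk over finite sieves exceeds the minimax risk by at most $b^pe^{-na}$.

*Survival analysis.* Without censoring, $\lambda_t=n-N_{t-}$ is a function of $N$, and again every estimator is monotone.

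Censoring makes (2.2) a real restriction. Consider the estimator of Ramlau-Hansen (1983),
$$T_s=\int k(s,t)\,d\hat B_t,$$
where $k$ is bounded and nonnegative and $\int_0^tk(s,t)\,ds>0$ for $0<t<1$. Suppose that $n\ge3$ and that the independent censoring times have a positive density on $(0,1)$. Given that there is exactly one observed failure, at $t$, each of the following has positive probability.

(i) Two individuals are censored just before $t$, and the remaining ones near 0. Then $T=k(\cdot,t)$, and $\lambda$ is close in $L^1$ to $3\cdot1_{[0,t]}$.

(ii) One individual is censored just after $t$, and the remaining ones near 0. Then $T'=k(\cdot,t)/2$, and $\lambda'$ is close to $2\cdot1_{[0,t]}$.

For such a pair, $\langle T-T',\lambda-\lambda'\rangle>0$. At any fixed $n\ge3$, therefore, this estimator is not a limit of sieve estimators, penalized estimators or posterior means.

A different order of smoothing does give a monotone estimator. For a continuous, strictly positive kernel with $\int k(u,s)\,du=1$, put
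$$T_s=\int k(u,s)\,\frac{\int k(u,t)\,dN_t}{\int k(u,t)\lambda_t\,dt}\,du.$$
With $q_i(u)=\int k(u,t)\lambda_i(t)\,dt$, the sum in (2.2) equals
$$\int\Big(\int k(u,t)\,dN_t\Big)\sum_i\Big(\frac{q_{i+1}(u)}{q_i(u)}-1\Big)du.$$
This is nonnegative by the inequality of arithmetic and geometric means. By Theorem 3.6, any sequence of these twice-smoothed occurrence/exposure rates is reproduced, to any prescribed accuracy, by maximum likelihood over one increasing sieve.
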